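# PONTRYAGIN'S PRINCIPLE IN QUALIFIED FORM FOR ALMOST ALL LEVELS OF EQUALITY STATE CONSTRAINTS IN SEMILINEAR PARABOLIC BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control problems for semilinear parabolic equations with an arbitrary control set, a boundary flux bounded uniformly in the control, an abstract inequality state constraint, and finitely many equality state constraints. For almost every value of the constraint levels, every local solution satisfies Pontryagin's principle in qualified form, provided that the closed cone generated by the first variations of the equality constraints has interior points or is a hyperplane. For every other closed convex cone we construct a counterexample with smooth constraints. The condition on the cone is automatic for one equality constraint. If the domain is connected and the control acts on an open part of the boundary, it is also automatic for any number of pointwise equality constraints at distinct positive times. Simultaneous points and terminal moments are covered when, in addition, the operator has a symmetric $C^1$ principal part and no first-order terms.

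**Key words.** Pontryagin principle, boundary control, semilinear parabolic equations, equality state constraints, normality, exact penalization

**AMS subject classifications.** 49K20, 49K40, 35K20

**1. Introduction.** Building on the spike perturbations of Li and Yong [14] and others, Hu and Yong [9] and Casas [4] obtained Pontryagin's principle for parabolic equations with pointwise state constraints. Raymond and Zidani [16] extended it to unbounded controls, and Casas, Raymond, and Zidani [5] to local solutions and mixed integral constraints. In its general form the principle contains a multiplier $\bar\alpha\ge0$ of the cost, which may vanish. It is called qualified when $\bar\alpha=1$.

The usual way to obtain $\bar\alpha=1$ is to assume that the optimal value is stable under perturbations of the constraints; see Clarke [7], Bonnans and Casas [2], and [4], [16]. For an inequality constraint the value is a monotone function of the level, so stability holds at almost every level. This gives the strong principle of [4, Proposition 4.2 and Theorem 4.3]. Equality constraints are excluded from that result, and with them the value is no longer monotone. Sard's theorem is no substitute: it fails for smooth maps in infinite dimensions (Kupka [11]), and even for sub-Riemannian endpoint maps (Lerario, Rizzi, and Tiberio [13]).

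Positive results with equality constraints are known for special classes of ordinary differential equations. Tits, Absil, and Tits [20] use convexity of the value function, mainly for linear dynamics. Rifford [17] proves that the endpoints of singular sub-Riemannian minimizers form a null set when almost all minimizers have Goh-rank at most one. We know of no almost everywhere qualified principle for nonlinear parabolic problems with equality state constraints.

In this paper we prove such a principle, under the hypotheses of [4] on the equation and the cost. The relevant object is the closed cone $\mathcal C(\bar u)\subset\mathbb R^s$ generated by the first variations of the $s$ equality constraints. Outside one null set of levels, all local solutions for which $\mathcal C(\bar u)$ has interior points or is a hyperplane satisfy the qualified principle (Theorem 4.1). No other cone has this property (Theorem 4.3).

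The classical constraint qualification requires $\mathcal C(\bar u)=\mathbb R^s$ together with a linearized Slater condition, and it has to be checked at the unknown solution. For us it is enough that $\mathcal C(\bar u)$ span $\mathbb R^s$. This is an approximate controllability property, and in several standard situations it holds at every control (Corollary 4.2).

When the cone has interior points, we replace the value function by countably many auxiliary functions that are monotone with respect to a cone. These are differentiable almost everywhere by a theorem of Chabrillac and Crouzeix [6]. The link between singular multipliers and directional Lipschitz behavior of value functions goes back to Rockafellar [18], and the link with cone monotonicity is explained by Borwein, Burke, and Lewis [3]. When the cone is a hyperplane, a connectedness argument turns one equality into an inequality. We combine relaxed controls with Brouwer's theorem in the manner of Warga [21]. The counterexamples use Kupka's idea, and Kaufman's device [10] of factoring a map through a tree.

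Section 2 formulates the problem. Section 3 recalls the weak principle, and section 4 states the results. The state equation is analyzed in section 5, and the adjoint equation and the cone in section 6. The strong principle is proved in section 7, and the counterexamples are built in section 8.

**2. Setting of the control problem.** Let $\Omega\subset\mathbb R^n$ be bounded and open, with Lipschitz boundary $\Gamma$ and surface measure $\sigma$. Put $\Omega_T=\Omega\times(0,T)$ and $\Sigma_T=\Gamma\times(0,T)$, and let $\mathcal K$ be a metric space. The state equation and the cost are

$$
\partial_ty+Ay+a_0(x,t,y)=0\ \text{ in }\Omega_T,\qquad \partial_{\nu_A}y=f(x,t,y,u)\ \text{ on }\Sigma_T,\qquad y(0)=y_0,\tag{2.1}
$$

$$
J(u)=\int_{\Omega_T}L(x,t,y_u)\,dx\,dt+\int_{\Sigma_T}l(x,t,y_u,u)\,d\sigma\,dt .
$$

Here $Ay=-\sum_j\partial_j\big(\sum_ia_{ij}\partial_iy+b_jy\big)+\sum_jd_j\partial_jy+cy$, and $\partial_{\nu_A}$ is the conormal derivative. The functions $a_0,f,L,l$ are of class $C^1$ in $y$, and $a_0,L$ are measurable in $(x,t)$. Throughout the paper we make the assumptions of [4]:

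(H1) $a_{ij},b_j,d_j,c\in L^\infty(\Omega_T)$, the matrix $(a_{ij})$ is uniformly elliptic, and $y_0\in C(\bar\Omega)$.

(H2) $\partial_ya_0$ is bounded for bounded $y$, and $a_0(x,t,y)y\ge\phi_0(x,t)-C_1y^2$. The functions $\phi_0$ and $a_0(\cdot,\cdot,0)$ belong to $L^{\hat p}(0,T;L^{\hat q}(\Omega))$, with $1/\hat p+n/(2\hat q)<1$.

(H3) $\partial_yf\le0$, and $|f(x,t,0,u)|+|\partial_yf(x,t,y,u)|$ is bounded for bounded $y$, uniformly in $(x,t,u)$.

(H4) For bounded $y$, the functions $|L(x,t,0)|+|\partial_yL|$ and $|l(x,t,0,u)|+|\partial_yl|$ have majorants in $L^1(\Omega_T)$ and $L^1(\Sigma_T)$, respectively, independent of $y$ and $u$.

The set $\mathcal U$ of controls consists of the measurable maps $u:\Sigma_T\to\mathcal K$ for which
$$f_u(x,t,y)=f(x,t,y,u(x,t)),\qquad l_u(x,t,y)=l(x,t,y,u(x,t))$$
are measurable in $(x,t)$ for each $y$.

A *relaxed control* is a formal finite convex combination $w=\sum\theta_iu_i$ of controls. Its state $y_w$ and cost $J(w)$ are defined by means of $f_w=\sum\theta_if_{u_i}$ and $l_w=\sum\theta_il_{u_i}$. We denote the set of relaxed controls by $\mathcal R\supset\mathcal U$.

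By [4, Theorem 5.1], under (H1)–(H3) equation (2.1) has a unique solution in
$$Y=C(\bar\Omega_T)\cap L^2(0,T;H^1(\Omega)),$$
bounded independently of the control. We apply this with $\mathcal R$ in place of $\mathcal K$ and with constant controls. It yields $M$ such that $\|y_w\|_\infty\le M$ for all $w\in\mathcal R$. In particular, we can fix $J^*>\sup_{\mathcal R}|J|$.

We identify $w$ with the element $(f_w,l_w)$ of the separable Banach space
$$X=L^1\big(\Sigma_T;C^1([-M,M];\mathbb R^2)\big),$$
which determines $y_w$ and $J(w)$. Then $\mathcal R$ is a bounded convex subset of $X$, and we denote its diameter by $D$. All distances between controls are taken in $X$. We fix a countable base $\mathcal B$ of open subsets of $\mathcal U$.

Let $Z$ be a Banach space and $Q\subset Z$ a nonempty closed convex set, with distance function $d_Q$. Let $G:Y\to Z$ and $F:Y\to\mathbb R^s$, $s\ge1$, be of class $C^1$. We write
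$$g(w)=d_Q(G(y_w)),\qquad \Phi(w)=F(y_w),\qquad Q_\delta=\{z\in Z:d_Q(z)\le\delta\}.$$
Thus $Q_\delta$ is the closure of the set $Q+\bar B_\delta(0)$ used in [4]. For $\delta>0$ and $e\in\mathbb R^s$ we consider
$$
(\mathrm P_{\delta,e})\qquad \text{Minimize }\{J(u):u\in\mathcal U,\ G(y_u)\in Q_\delta,\ F(y_u)=e\}.
$$

A feasible control is a *local solution* if it minimizes $J$ among the feasible controls in some neighborhood of it. This includes global solutions. Since $u\mapsto y_u$ is continuous (Lemma 5.2), it also includes controls that are optimal among those with uniformly close states.

*Example* 2.1. Take $Z=C(\bar\Omega_T)$, $G(y)=|y|^2$, and $Q=\{z\le0\}$. The inequality constraint is then the pointwise bound $|y|^2\le\delta$. Bounds on integrals of the state or of its gradient also fit this setting; see [4, section 2].

*Example* 2.2. Pointwise equality constraints correspond to $F_j(y)=y(x_j,t_j)$, with distinct points $(x_j,t_j)\in\bar\Omega\times(0,T]$.

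*Example* 2.3. Terminal moments correspond to $F_j(y)=\int_\Omega y(x,T)\phi_j(x)\,dx$, with linearly independent $\phi_j\in L^1(\Omega)$.

**3. The weak Pontryagin principle.** Fix $\bar u\in\mathcal U$ with state $\bar y$. Put $\bar c_1=\partial_ya_0(\cdot,\bar y)$ and $\bar c_2=\partial_yf_{\bar u}(\cdot,\bar y)$, and define $J_y\in Y'$ by
$$\langle J_y,z\rangle=\int_{\Omega_T}\partial_yL(\cdot,\bar y)z+\int_{\Sigma_T}\partial_yl_{\bar u}(\cdot,\bar y)z.$$
Every $m\in Y'$ is the sum of a measure on $\bar\Omega_T$ and an element of $L^2(0,T;H^1(\Omega)')$. The adjoint state associated with $m$ solves

$$
-\partial_t\varphi+A^*\varphi+\bar c_1\varphi=m|_{\Omega_T},\qquad \partial_{\nu_{A^*}}\varphi=\bar c_2\varphi+m|_{\Sigma_T},\qquad \varphi(T)=m|_{\bar\Omega\times\{T\}}\tag{3.1}
$$

in the sense of [4, Remark 3.2 and section 6]; see Lemma 6.1 below. The Hamiltonian is $H_\alpha(x,t,y,u,\varphi)=\alpha l(x,t,y,u)+\varphi f(x,t,y,u)$.

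THEOREM 3.1 (Casas [4]). *Suppose that $Z$ is separable, $F$ is of class $C^1$ on $C(\bar\Omega_T)$, and $\bar u$ is a global solution of $(\mathrm P_{\delta,e})$. Then there are $\bar\alpha\ge0$, $\bar\mu\in Z'$, and $\bar\lambda\in\mathbb R^s$, not all zero, such that the adjoint state $\bar\varphi$ associated with $\bar\alpha J_y+DG(\bar y)^*\bar\mu+DF(\bar y)^*\bar\lambda$ satisfies*

$$
\langle\bar\mu,z-G(\bar y)\rangle\le0\quad\forall z\in Q_\delta,\tag{3.2}
$$

$$
\int_{\Sigma_T}H_{\bar\alpha}(x,t,\bar y,\bar u,\bar\varphi)\,d\sigma\,dt=\min_{v\in\mathcal U}\int_{\Sigma_T}H_{\bar\alpha}(x,t,\bar y,v,\bar\varphi)\,d\sigma\,dt.\tag{3.3}
$$

DEFINITION 3.2. *A feasible control satisfies the* qualified principle *if (3.2) and (3.3) hold with $\bar\alpha=1$ and some $\bar\mu,\bar\lambda$.*

Under either of the supplementary hypotheses (A1), (A2) of [4, Theorem 3.1], relation (3.3) implies that $\bar u(x,t)$ minimizes the Hamiltonian over $\mathcal K$ almost everywhere. That deduction does not use optimality, so it applies to all the results below.

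For $v\in\mathcal R$, let $z_v\in Y$ solve
$$
\partial_tz+Az+\bar c_1z=0,\qquad \partial_{\nu_A}z=\bar c_2z+(f_v-f_{\bar u})(\cdot,\bar y),\qquad z(0)=0,
$$
and put
$$
z_v^0=\langle J_y,z_v\rangle+\int_{\Sigma_T}(l_v-l_{\bar u})(\cdot,\bar y),\qquad \zeta_v=DF(\bar y)z_v .
$$
These quantities are affine in $v$ and vanish at $v=\bar u$.

DEFINITION 3.3. *$\mathcal C(\bar u)$ is the closed convex cone in $\mathbb R^s$ generated by $\{\zeta_v:v\in\mathcal U\}$.*

**4. The strong Pontryagin principle.** By a hyperplane we mean a linear subspace of dimension $s-1$. Our main result is the following.

THEOREM 4.1. *Assume (H1)–(H4). There is a set $\mathcal N\subset(0,\infty)\times\mathbb R^s$ of Lebesgue measure zero such that the following holds for every $(\delta,e)\notin\mathcal N$ and every local solution $\bar u$ of $(\mathrm P_{\delta,e})$.*

(i) *If $\mathcal C(\bar u)$ has interior points, then $\bar u$ satisfies the qualified principle. Moreover, for some $N>0$, $\bar u$ is a local minimizer on $\mathcal U$ of*
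$$
J(u)+N\big[(g(u)-\delta)^++|\Phi(u)-e|\big].\tag{4.1}
$$

(ii) *If $\mathcal C(\bar u)$ is a hyperplane, then $\bar u$ satisfies the qualified principle.*

No qualification condition is imposed on $G$. As in [4], the existence of solutions is not asserted.

To verify the condition on the cone, we assume that the control acts on an open part of the boundary:

(H5) $\Omega$ is connected, and there are a nonempty relatively open set $\Gamma_0\subset\Gamma$ and controls $v^\pm\in\mathcal U$ such that $f_{v^+}>f_{v^-}$ on $\Gamma_0\times(0,T)\times\mathbb R$.

COROLLARY 4.2. *Assume (H1)–(H4) and one of the following conditions.*

(a) *$s=1$.*

(b) *(H5) holds, and there are times $0=t_0<t_1<\dots<t_s\le T$ such that, for all $y$ and $j$, $DF_j(y)$ is a nonzero nonnegative measure concentrated on $\bar\Omega\times(t_{j-1},t_j]$.*

(c) *(H5) holds, $a_{ij}=a_{ji}\in C^1(\mathbb R^{n+1})$, and $b_j=d_j=0$. Moreover, $F(y)=\mathcal F(y(\cdot,t_1),\dots,y(\cdot,t_k))$, where $0<t_1<\dots<t_k\le T$ and $\mathcal F:C(\bar\Omega)^k\to\mathbb R^s$ is of class $C^1$ with everywhere surjective derivative.*

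*Then, for almost every $(\delta,e)$, all local solutions of $(\mathrm P_{\delta,e})$ satisfy the qualified principle. In cases (b) and (c), $\mathcal C(u)$ has interior points for every $u\in\mathcal U$, and so the penalization (4.1) is also exact.*

Case (b) contains Example 2.2 with distinct times, for coefficients that are merely bounded and measurable. Case (c) contains Examples 2.2 and 2.3 with no restriction on the times. In both cases $s$ is arbitrary, and the set of feasible levels has interior points by Step 2 of the proof of Proposition 7.3.

The list of cones in Theorem 4.1 cannot be enlarged.

THEOREM 4.3. *Let $\mathcal C\subset\mathbb R^s$ be a closed convex cone that has no interior points and is not a hyperplane. There are data satisfying (H1)–(H4), with $A=-\Delta$, $a_0=0$, $\mathcal K=[0,1]$, $f=u$, $G=0$, a linear cost, and $F$ of class $C^\infty$ on $C(\bar\Omega_T)$, and there is a set $S\subset\mathbb R^s$ of positive measure, with the following property. For all $\delta>0$ and $e\in S$, problem $(\mathrm P_{\delta,e})$ has a global solution $\bar u$ with $\mathcal C(\bar u)=\mathcal C$, and none of its solutions satisfies the qualified principle.*

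For instance, when $s=2$, the almost everywhere principle holds if the cone is a line and can fail if it is a half-line.

**5. Analysis of the state equation.** Consider the linear problem

$$
\partial_tz+Az+c_1z=h_1\ \text{ in }\Omega_T,\qquad \partial_{\nu_A}z=c_2z+h_2\ \text{ on }\Sigma_T,\qquad z(0)=0,\tag{5.1}
$$

with bounded coefficients and data and with $c_2\le0$. It has a unique variational solution, and

$$
\|z\|_{C^\gamma(\bar\Omega_T)}+\|z\|_{L^2(0,T;H^1(\Omega))}\le C(\|h_1\|_\infty+\|h_2\|_\infty).\tag{5.2}
$$

The constants $\gamma\in(0,1)$ and $C$ depend on $c_1,c_2$ only through their bounds. This is the De Giorgi–Nash estimate used in [4, section 5]; see [8], [12].

LEMMA 5.1. *If a sequence of data $(c_1^k,c_2^k,h_1^k,h_2^k)$ converges weakly\* in $L^\infty$, then the solutions $z^k$ converge in $Y$ to the solution $z$ for the limit data. In particular, $z^k\to0$ in $Y$ if the coefficients are bounded and the sources tend weakly\* to zero.*

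*Proof.* By (5.2), a subsequence converges uniformly, and weakly in $L^2(0,T;H^1(\Omega))$. This suffices to pass to the limit in (5.1). By uniqueness, the whole sequence converges to $z$.

The difference $z^k-z$ solves (5.1) with $c_1=c_2=0$ and uniformly bounded sources. The energy inequality therefore gives $\|z^k-z\|^2_{L^2(0,T;H^1)}\le C\|z^k-z\|_\infty$. The last assertion follows by extracting subsequences of the coefficients. □

For $w,\tilde w\in\mathcal R$, write $[\phi]=\int_0^1\partial_y\phi(\cdot,y_w+\tau(y_{\tilde w}-y_w))\,d\tau$. Then $z=y_{\tilde w}-y_w$ solves (5.1) with

$$
c_1=[a_0],\qquad c_2=[f_{\tilde w}],\qquad h_1=0,\qquad h_2=(f_{\tilde w}-f_w)(\cdot,y_w),\tag{5.3}
$$

and

$$
J(\tilde w)-J(w)=\int_{\Omega_T}[L]z+\int_{\Sigma_T}[l_{\tilde w}]z+\int_{\Sigma_T}(l_{\tilde w}-l_w)(\cdot,y_w).\tag{5.4}
$$

Given $\bar u$, $\delta$, and $N\ge0$, we put
$$
\Psi_N(w)=J(w)+N(g(w)-\delta)^+,\qquad \psi_N(v)=z_v^0+N\big(d_Q(G(\bar y)+DG(\bar y)z_v)-\delta\big)^+ .
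$$
The function $\psi_N$ is convex and bounded on $\mathcal R$.

LEMMA 5.2. *The maps $w\mapsto y_w\in Y$ and $J$ are continuous on $\mathcal R$. Let $\bar u\in\mathcal U$, let $\mathcal V\subset\mathcal R$ be compact, and let $\varepsilon>0$. There is $r\in(0,1)$ such that, for $\|w-\bar u\|<r$, $0<\rho<r$, and $v\in\mathcal V$, the relaxed control $\tilde w=(1-\rho)w+\rho v$ satisfies*

$$
|J(\tilde w)-J(w)-\rho z_v^0|+\|G(y_{\tilde w})-G(y_w)-\rho DG(\bar y)z_v\|+|\Phi(\tilde w)-\Phi(w)-\rho\zeta_v|\le\varepsilon\rho,\tag{5.5}
$$

$$
\Psi_N(\tilde w)\le\Psi_N(w)+\rho\psi_N(v)+\varepsilon\rho.\tag{5.6}
$$

*Proof.* If $\tilde w\to w$, the source in (5.3) is bounded and tends to zero in $L^1$. Continuity follows from Lemma 5.1 and (5.4). In the same way, $v\mapsto(z_v^0,z_v)$ is continuous.

For (5.5), by compactness it is enough to consider sequences $w_k\to\bar u$, $v_k\to v$, and $\rho_k\to0$. Then $\tilde w_k\to\bar u$, and both states tend to $\bar y$. By convergence in $X$ and dominated convergence, the mean values $[a_0]$, $[f_{\tilde w_k}]$, $[L]$, $[l_{\tilde w_k}]$ converge in $L^1$ to the corresponding derivatives at $(\bar y,\bar u)$.

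The quotient $(y_{\tilde w_k}-y_{w_k})/\rho_k$ has the source $(f_{v_k}-f_{w_k})(\cdot,y_{w_k})$. This source is bounded and tends to $(f_v-f_{\bar u})(\cdot,\bar y)$ in $L^1$. By Lemma 5.1 the quotient tends to $z_v$ in $Y$. Now (5.5) follows from (5.4) and the continuity of $DG$ and $DF$.

Finally, (5.5) shows that $G(y_{\tilde w})$ differs from
$$(1-\rho)G(y_w)+\rho\big(G(\bar y)+DG(\bar y)z_v\big)$$
by at most $\rho(\varepsilon+\|G(y_w)-G(\bar y)\|)$. Since $(d_Q-\delta)^+$ is convex and Lipschitz, (5.6) follows after decreasing $r$. □

The next lemma is a form of the classical chattering construction [21]. The set $\mathcal U_0$ will settle a question of measurability. Let $\Delta_m$ be the simplex of convex weights $(\theta_1,\dots,\theta_m)$.

LEMMA 5.3. *There is a $\sigma$-compact set $\mathcal U_0\subset\mathcal U$ with the following property. Given $\bar u,u_1,\dots,u_m\in\mathcal U$ and $\varepsilon>0$, there is a continuous map $\theta\in\Delta_m\mapsto u(\theta)\in\mathcal U_0$ such that the values of $J$, $g$, and $\Phi$ at $u(\theta)$ and at $w(\theta)=\sum\theta_iu_i$ differ by less than $\varepsilon$, and*

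$$
\|u(\theta)-\bar u\|<\sum_i\theta_i\|u_i-\bar u\|+\varepsilon.\tag{5.7}
$$

*Proof.* Fix a countable dense subset of $\mathcal U$, and suppose first that the $u_i$ belong to it. Let $\chi_i^k(\theta)$ be the characteristic function of the set of times $t$ for which the fractional part of $kt$ lies in $[\theta_1+\dots+\theta_{i-1},\theta_1+\dots+\theta_i)$. Let $u^k(\theta)$ be equal to $u_i$ on that set. The map $\theta\mapsto u^k(\theta)\in\mathcal U$ is continuous. We define $\mathcal U_0$ as the union of the ranges of these countably many maps.

If $\theta^k\to\theta$, then $\chi_i^k(\theta^k)\to\theta_i$ weakly\* in $L^\infty(\Sigma_T)$. Apply (5.3) and (5.4) with $w=w(\theta)$ and $\tilde w=u^k(\theta^k)$. The source is
$$\sum_i(\chi_i^k(\theta^k)-\theta_i)f_{u_i}(\cdot,y_w),$$
which tends weakly\* to zero. Hence the states converge in $Y$. The last integral in (5.4) tends to zero for the same reason, so the costs converge. Also $\|u^k(\theta^k)-\bar u\|\to\sum\theta_i\|u_i-\bar u\|$. Since $\Delta_m$ is compact, these convergences are uniform in $\theta$, and we take $k$ large.

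For general $u_i$, replace them first by nearby elements of the dense set. By continuity and the compactness of $w(\Delta_m)$, this changes all the quantities by uniformly small amounts. □

**6. The adjoint equation and the cone of the equality constraints.** In this section (5.1) is used with the coefficients $\bar c_1,\bar c_2$, unless otherwise stated.

LEMMA 6.1. *For every $m\in Y'$ there is a unique solution $\varphi$ of (3.1) that belongs to $L^r(0,T;W^{1,p}(\Omega))$ for all $r,p\in[1,2)$ with $2/r+n/p>n+1$ and satisfies*

$$
\int_{\Omega_T}\varphi h_1+\int_{\Sigma_T}\varphi h_2=\langle m,z\rangle\tag{6.1}
$$

*for all bounded $h_1,h_2$, where $z$ solves (5.1).*

*Proof.* If $\bar c_1=\bar c_2=0$, this is [4, Theorem 6.3] for the measure part of $m$, and the variational theory for the other part.

In general, the functional $(h_1,h_2)\mapsto\langle m,z\rangle$ is sequentially weakly\* continuous by Lemma 5.1. By the Radon–Nikodym theorem it is represented by a pair $(\varphi_1,\varphi_2)\in L^1(\Omega_T)\times L^1(\Sigma_T)$. Let $\varphi$ be the solution given by the first case for the datum $m-\bar c_1\varphi_1+\bar c_2\varphi_2$. Then
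$$
\int_{\Omega_T}\varphi(\partial_tz+Az)+\int_{\Sigma_T}\varphi\,\partial_{\nu_A}z=\int_{\Omega_T}\varphi_1(h_1-\bar c_1z)+\int_{\Sigma_T}\varphi_2(h_2+\bar c_2z).
$$
The pair $(\partial_tz+Az,\partial_{\nu_A}z)=(h_1-\bar c_1z,\,h_2+\bar c_2z)$ ranges over all pairs of bounded functions. Hence $\varphi=\varphi_1$, and the trace of $\varphi$ is $\varphi_2$. This gives (3.1) and (6.1). Uniqueness follows from (6.1). □

By (6.1), condition (3.3) with $\bar\alpha=1$ is equivalent to

$$
z_v^0+\langle\bar\mu,DG(\bar y)z_v\rangle+\bar\lambda\cdot\zeta_v\ge0\qquad\forall v\in\mathcal U.\tag{6.2}
$$

*Proof of Corollary* 4.2, *assuming Theorem* 4.1. A closed convex cone in $\mathbb R$ is $\{0\}$ or has interior points, which gives (a). In cases (b) and (c) we show that $\mathcal C(\bar u)$ spans $\mathbb R^s$ for every $\bar u\in\mathcal U$.

For a measurable set $E\subset\Gamma_0\times(0,T)$, let $z^E$ solve (5.1) with $h_1=0$ and $h_2=\chi_E(f_{v^+}-f_{v^-})(\cdot,\bar y)$. Then $z^E=z_v-z_{v^-}$, where $v=v^+$ on $E$ and $v=v^-$ elsewhere. Thus $DF(\bar y)z^E$ lies in the span of $\mathcal C(\bar u)$.

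*Case* (b). Let $z^j=z^E$ with $E=\Gamma_0\times(t_{j-1},T)$. This function vanishes for $t\le t_{j-1}$. We claim that it is positive on $\bar\Omega\times(t_{j-1},T]$. The matrix $(DF_i(\bar y)z^j)$ is then triangular with positive diagonal, which proves the assertion.

Suppose that $z^j(x^*,t^*)=0$ with $t^*>t_{j-1}$. Choose $t'\in(t_{j-1},t^*)$, and let $z$ correspond to $E=\Gamma_0\times(t_{j-1},t')$. The weak maximum principle gives $0\le z\le z^j$.

If $x^*\in\Omega$, the parabolic Harnack inequality [1] and the connectedness of $\Omega$ give $z=0$ in $\Omega\times(0,t^*)$. This is impossible, because the boundary source is not zero.

If $x^*\in\Gamma$, flatten the boundary near $x^*$ by a map $(x',x_n)\mapsto(x',x_n-a(x'))$, which has Jacobian one. For $t>t'$, the only boundary term in the weak formulation has the form
$$-\int_{x_n=0}\tilde c(x',t)z\phi=\int_{x_n>0}\tilde c(x',t)\,\partial_n(z\phi),$$
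where $\tilde c$ is bounded and $\phi$ is the test function. It can therefore be absorbed in the first-order coefficients. The even reflection of $z$ then solves an equation with bounded measurable coefficients across $x_n=0$; compare [15]. Harnack's inequality yields a zero of $z$ in $\Omega\times(t',t^*)$, which has just been excluded.

*Case* (c). We use the classical duality argument for approximate controllability. Suppose that $\lambda\ne0$ is orthogonal to $\mathcal C(\bar u)$. Write
$$m=DF(\bar y)^*\lambda=\sum_i m_i\otimes\delta_{t_i},$$
where the $m_i$ are measures on $\bar\Omega$. They are not all zero, by surjectivity. Let $i$ be the last index with $m_i\ne0$, and put $I=(t_{i-1},t_i)$, with $t_0=0$.

Let $\varphi$ be the adjoint state associated with $m$. Formula (6.1) with $z=z^E$ shows that $\varphi=0$ on $\Gamma_0\times(0,T)$. With sources supported in $t>t_i$, it shows that $\varphi=0$ for $t>t_i$.

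Take a small ball $O$ centered on $\Gamma_0$ such that $O\cap\Gamma\subset\Gamma_0$ and $(a_{ij})$ is elliptic in $O\times[0,T]$. Extend $\varphi$ and $c+\bar c_1$ by zero to $O\setminus\Omega$. Then $\varphi\in L^q(I;W^{1,q}(\Omega\cup O))$ for some $q>1$. Using (6.1) with $z\in C_c^\infty((\Omega\cup O)\times I)$, we find
$$
-\partial_t\varphi-\sum_{j,k}\partial_j(a_{jk}\partial_k\varphi)+(c+\bar c_1)\varphi=0\quad\text{in }(\Omega\cup O)\times I .
$$
By interior $L^q$ regularity, $\varphi$ is locally in $L^2(H^2)$.

We now apply the theorem of Saut and Scheurer [19]. For a parabolic equation with $C^1$ principal coefficients and bounded lower-order coefficients in a connected cylinder, such a solution vanishes if it vanishes in an open subcylinder over the same time interval. Since $\varphi=0$ in $(O\setminus\bar\Omega)\times I$, we obtain $\varphi=0$ in $\Omega\times I$.

Finally, take $z=\eta(t)\phi(x)$ in (6.1), with $\eta,\phi$ smooth, $\eta=0$ for $t\le t_{i-1}$, and $\eta(t_i)=1$. This gives $\int\phi\,dm_i=0$ for every smooth $\phi$, a contradiction. □

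**7. Proof of the strong principle.** We first pass from penalization to multipliers.

LEMMA 7.1. *Let $\bar u$ be feasible for $(\mathrm P_{\delta,e})$. If, for some $N$,*

$$
\psi_N(v)+N|\zeta_v|\ge0\qquad\forall v\in\mathcal R,\tag{7.1}
$$

*then $\bar u$ satisfies the qualified principle. Inequality (7.1) holds if $\bar u$ is a local minimizer of (4.1) on $\mathcal U$.*

*Proof.* For $(\xi,\eta)\in Z\times\mathbb R^s$, put
$$
p(\xi,\eta)=\inf_{v\in\mathcal R}\Big\{z_v^0+N\big(d_Q(G(\bar y)+DG(\bar y)z_v+\xi)-\delta\big)^++N|\zeta_v+\eta|\Big\}.
$$
This function is convex and Lipschitz, and $p(0,0)=0$. Let $(\bar\mu,\bar\lambda)$ be a subgradient at the origin. Given $v\in\mathcal U$ and $z\in Q_\delta$, take $\xi=z-G(\bar y)-DG(\bar y)z_v$ and $\eta=-\zeta_v$. Since $p(\xi,\eta)\le z_v^0$, we get
$$
z_v^0+\langle\bar\mu,DG(\bar y)z_v\rangle+\bar\lambda\cdot\zeta_v\ge\langle\bar\mu,z-G(\bar y)\rangle .
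$$
The choice $v=\bar u$ gives (3.2), and the choice $z=G(\bar y)$ gives (6.2).

For the last assertion, put $w_\rho=(1-\rho)\bar u+\rho v$. Lemma 5.3 approximates $w_\rho$ by controls within distance $\rho D+\varepsilon$ of $\bar u$. Hence $\Psi_N(w_\rho)+N|\Phi(w_\rho)-e|\ge\Psi_N(\bar u)$ for small $\rho$. Now (5.5) and (5.6) give (7.1). □

We shall use the following result. It is stated in [6] for the positive orthant, and a linear change of variables gives the general case.

LEMMA 7.2 (Chabrillac and Crouzeix [6]). *Let $P\subset\mathbb R^d$ be a convex cone with interior points. If $W:\mathbb R^d\to\mathbb R$ satisfies $W(\pi+\pi')\le W(\pi)$ for all $\pi\in\mathbb R^d$ and $\pi'\in P$, then $W$ is Fréchet differentiable almost everywhere.*

The next proposition, with $\omega=0$, is part (i) of Theorem 4.1. The vector $\omega$ is needed for part (ii).

PROPOSITION 7.3. *There is a null set $\mathcal N_1$ with the following property. Let $(\delta,e)\notin\mathcal N_1$, let $\bar u$ be feasible for $(\mathrm P_{\delta,e})$, and let $\omega\in\mathbb R^s$. Assume that $\mathcal C(\bar u)+\mathbb R_+\omega$ has interior points and that*

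$$
J(\bar u)\le J(u)\quad\text{for all }u\in\mathcal U\text{ near }\bar u\text{ with }g(u)\le\delta,\ \ \Phi(u)\in e-\mathbb R_+\omega.\tag{7.2}
$$

*Then $\bar u$ is a local minimizer of (4.1) on $\mathcal U$ for some $N$.*

*Proof. Step* 1. *The null set.* For a rational vector $a\in\mathbb R^s$, a rational number $\kappa>0$, and an integer $k\ge1$, consider
$$
P=\{(\tau,\rho(a+b)):\ \rho\ge0,\ |b|\le\kappa,\ \tau\ge k\rho\}\subset\mathbb R^{1+s}.
$$
This is a convex cone with interior points. For $B\in\mathcal B$ and $\pi\in\mathbb R^{1+s}$, define
$$
W(\pi)=\min\Big\{J^*,\ \inf\big\{J(u)-\delta':\ u\in B,\ \delta'\ge g(u),\ \pi-(\delta',\Phi(u))\in P\big\}\Big\}.
$$
The function $W$ is finite, because $\delta'$ cannot exceed the first coordinate of $\pi$. Since $P+P\subset P$, Lemma 7.2 applies to it. Let $\mathcal N_1$ be the set of points at which at least one of these countably many functions is not differentiable.

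*Step* 2. *A cone of attainable directions.* The set $\{\zeta_v+\tau\omega:v\in\mathcal R,\ 0\le\tau\le1\}$ is convex, contains $0$, and spans $\mathbb R^s$. It therefore contains a nondegenerate simplex. Inside the simplex, choose a closed ball with rational center $a$ and rational radius $2\kappa\le|a|$. Barycentric coordinates give affine maps $b\mapsto v(b)\in\mathcal R$ and $b\mapsto\tau(b)\in[0,1]$ such that
$$
\zeta_{v(b)}+\tau(b)\omega=a+b\qquad(|b|\le2\kappa).
$$

We claim that there are $r>0$ and an integer $k$ with the following property. For every $u\in\mathcal U$ with $\|u-\bar u\|<r$, every $\rho\in[0,r)$, and every $|b|\le\kappa$, some $u'\in\mathcal U$ satisfies

$$
\Phi(u')\in\Phi(u)+\rho(a+b)-\mathbb R_+\omega,\tag{7.3}
$$

$$
J(u')\le J(u)+k\rho,\qquad g(u')\le g(u)+k\rho,\qquad \|u'-\bar u\|\le\|u-\bar u\|+k\rho.\tag{7.4}
$$

We may assume $\rho>0$. Take $r$ from Lemma 5.2, with $\varepsilon=\kappa/2$ and $\mathcal V$ the range of $v(\cdot)$. Apply Lemma 5.3, with accuracy $\kappa\rho/2$, to the family $(1-\rho)u+\rho v(b+b')$, $|b'|\le\kappa$. We obtain controls $u(b')$ that depend continuously on $b'$. By (5.5) and (5.7), they satisfy (7.4) with $k$ independent of $u,\rho,b,b'$. Moreover, the continuous map
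$$
b'\longmapsto \zeta_{v(b+b')}-\frac{\Phi(u(b'))-\Phi(u)}{\rho}
$$
sends the ball $|b'|\le\kappa$ into itself. At a fixed point $b'$, given by Brouwer's theorem,
$$
\Phi(u(b'))=\Phi(u)+\rho(a+b)-\rho\,\tau(b+b')\,\omega .
$$
This proves the claim.

*Step* 3. *Conclusion.* Consider the function $W$ associated with these $a,\kappa,k$ and with a small set $B\in\mathcal B$ containing $\bar u$. Let $(u,\delta')$ be admissible in the definition of $W(\delta,e)$. Then $e-\Phi(u)=\rho(a+b)$ and $\delta-\delta'\ge k\rho$.

Since $|a+b|\ge\kappa$, we have $\rho\le|\Phi(\bar u)-\Phi(u)|/\kappa$, which is uniformly small if $B$ is small. The control $u'$ of Step 2 is then close to $\bar u$, and it satisfies $g(u')\le\delta$ and $\Phi(u')\in e-\mathbb R_+\omega$. By (7.2),
$$
J(\bar u)\le J(u')\le J(u)+\delta-\delta' .
$$
Since $(\bar u,\delta)$ is itself admissible, we conclude that $W(\delta,e)=J(\bar u)-\delta$.

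For $u\in B$, put $\pi_u=(\max\{g(u),\delta\},\Phi(u))$. By the definition of $W$, we have $W(\pi_u)\le J(u)-\delta$. Moreover, $\pi_u\to(\delta,e)$ as $u\to\bar u$, and $W$ is differentiable at $(\delta,e)$. Hence, for some $N$ and all $u$ near $\bar u$,
$$
J(u)-J(\bar u)\ge W(\pi_u)-W(\delta,e)\ge-N\big[(g(u)-\delta)^++|\Phi(u)-e|\big].\qquad\square
$$

For part (ii), we first penalize the inequality constraint alone. The argument is that of [4, Propositions 4.2 and 7.3], with $e$ as a parameter.

PROPOSITION 7.4. *There is a null set $\mathcal N_2$ with the following property. If $(\delta,e)\notin\mathcal N_2$ and $\bar u$ is a local solution of $(\mathrm P_{\delta,e})$, then there are $N$ and a neighborhood $B$ of $\bar u$ such that*

$$
\Psi_N(u)\ge J(\bar u)\qquad\text{for all }u\in B\cap\mathcal U_0\text{ with }\Phi(u)=e.\tag{7.5}
$$

*Proof.* For $B\in\mathcal B$, let
$$
V_B(\delta,e)=\min\big\{J^*,\ \inf\{J(u):u\in B\cap\mathcal U_0,\ g(u)\le\delta,\ \Phi(u)=e\}\big\}.
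$$
The set $B\cap\mathcal U_0$ is a countable union of compact sets. Hence $V_B$ is a countable infimum of lower semicontinuous functions, and so it is Borel. It is also bounded and nonincreasing in $\delta$. The Borel set on which
$$
\sup_{k\ge1}\,2^k\big[V_B(\delta,e)-V_B(\delta+2^{-k},e)\big]=\infty
$$
has null sections for each fixed $e$, by Lebesgue's theorem. It is therefore null. Let $\mathcal N_2$ be the union of these sets over $B\in\mathcal B$.

Let $(\delta,e)\notin\mathcal N_2$, and choose $B\ni\bar u$ on which $\bar u$ is optimal. Then $V_B(\delta,e)\ge J(\bar u)$. By monotonicity and boundedness, there is $N$ such that $V_B(\delta',e)\ge J(\bar u)-N(\delta'-\delta)$ for all $\delta'\ge\delta$. The choice $\delta'=\max\{g(u),\delta\}$ gives (7.5). □

*Proof of Theorem* 4.1. Let $\mathcal N=\mathcal N_1\cup\mathcal N_2$. Part (i) follows from Proposition 7.3 with $\omega=0$ and Lemma 7.1.

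Let $\mathcal C(\bar u)$ be a hyperplane. After permuting the coordinates, we may assume that it does not contain $(0,\dots,0,1)$. A hat will denote the first $s-1$ coordinates of a vector; when $s=1$, the conditions involving hats are void.

For $\omega=(0,\dots,0,\pm1)$, the cone $\mathcal C(\bar u)+\mathbb R_+\omega$ is a half-space. If (7.2) holds for one of these two vectors, Proposition 7.3 and Lemma 7.1 finish the proof. Otherwise, since $\bar u$ is a local solution, every neighborhood of $\bar u$ contains controls $u_-$ and $u_+$ with

$$
g(u_\pm)\le\delta,\qquad \hat\Phi(u_\pm)=\hat e,\qquad J(u_\pm)<J(\bar u),\qquad \Phi_s(u_-)<e_s<\Phi_s(u_+).\tag{7.6}
$$

Take $B$ and $N$ from Proposition 7.4, and write $\Psi=\Psi_N$ and $\psi=\psi_N$. The convex set $\{\hat\zeta_v:v\in\mathcal R\}$ generates a dense cone in $\mathbb R^{s-1}$, so it has $0$ as an interior point. As in Step 2 above, there are $\kappa_0>0$ and an affine map $\xi\mapsto v^1(\xi)\in\mathcal R$ on $[-1,1]^{s-1}$ such that $\hat\zeta_{v^1(\xi)}=\kappa_0\xi$. We shall prove that

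$$
\psi(v)\ge0\qquad\text{whenever }v\in\mathcal R\text{ and }\hat\zeta_v=0.\tag{7.7}
$$

This is enough. Indeed, if $\hat\zeta_v\ne0$, apply (7.7) to the convex combination of $v$ and $v^1(-\hat\zeta_v/|\hat\zeta_v|)$ with weights proportional to $\kappa_0$ and $|\hat\zeta_v|$. By convexity, $\kappa_0\psi(v)+|\hat\zeta_v|\sup\psi\ge0$. Thus (7.1) holds with a larger $N$, and Lemma 7.1 applies.

Suppose that (7.7) fails at some $v^0$. Mixing $v^0$ with a small fixed proportion of $v^1(\xi)$, we obtain an affine family $v(\xi)$ and constants $\kappa,\gamma>0$ such that $\hat\zeta_{v(\xi)}=\kappa\xi$ and $\psi(v(\xi))\le-2\gamma$. By Lemma 5.2 there is $r>0$ such that, for $\|w-\bar u\|<r$ and $0<\rho<r$, the control $\tilde w=(1-\rho)w+\rho v(\xi)$ satisfies

$$
\Psi(\tilde w)\le\Psi(w)-\gamma\rho,\qquad |\hat\Phi(\tilde w)-\hat\Phi(w)-\kappa\rho\xi|\le\kappa\rho/2.\tag{7.8}
$$

Decrease $r$ so that $B$ contains all controls within distance $(2+D)r$ of $\bar u$. We now make three choices, in this order.

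First, fix $\rho_1\in(0,r)$.

Second, take $u_\pm$ as in (7.6), within distance $r$ of $\bar u$ and so close to it that $w_\tau=(1-\tau)u_-+\tau u_+$ satisfies

$$
\Psi(w_\tau)<J(\bar u)+\gamma\rho_1,\qquad |\hat\Phi(w_\tau)-\hat e|<\kappa\rho_1/2\qquad(0\le\tau\le1).\tag{7.9}
$$

Third, take $\rho_0\in(0,\rho_1)$ so small that

$$
\pm\big[\Phi_s\big((1-\rho_0)u_\pm+\rho_0v(\xi)\big)-e_s\big]>0\qquad\forall\xi\in[-1,1]^{s-1}.\tag{7.10}
$$

Let $\xi_s\in[-1,1]\mapsto(\tau,\rho)$ parametrize the broken line with successive vertices $(0,\rho_0)$, $(0,\rho_1)$, $(1,\rho_1)$, $(1,\rho_0)$. On the cube $[-1,1]^s$, define
$$
w(\xi,\xi_s)=(1-\rho)w_\tau+\rho\,v(\xi).
$$
Use (7.8), together with (7.6) on the first and third segments and with (7.9) on the second. With (7.10), this gives
$$
\Psi(w)<J(\bar u)\ \text{ on the cube},\qquad \pm(\Phi_j(w)-e_j)>0\ \text{ on the face }\xi_j=\pm1\quad(1\le j\le s).
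$$

These inequalities are strict and hold on compact sets. By Lemma 5.3, they also hold for a continuous family of controls in $\mathcal U_0$, and this family lies in $B$ by (5.7). The Poincaré–Miranda theorem yields a member $u$ of the family with $\Phi(u)=e$. Since $\Psi(u)<J(\bar u)$, this contradicts (7.5). □

**8. Counterexamples.** We prove Theorem 4.3. The dual cone of $\mathcal C$ contains a line, because $\mathcal C$ has no interior points. It is not equal to that line, because $\mathcal C$ is not a hyperplane. Hence $s\ge2$, and after a linear change of coordinates in $\mathbb R^s$ we may assume that

$$
\mathcal C\subset\{e\in\mathbb R^s:\ e_1\ge0,\ e_2=0\}.\tag{8.1}
$$

*Step* 1. *A planar Cantor set and curves avoiding it.* Consider words $\beta=(\beta_1,\dots,\beta_k)$ with $\beta_i\in\{1,\dots,2i+2\}$. We write $k=|\beta|$, and we denote by $\beta^-$ the word obtained by deleting the last letter.

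Put $R_\emptyset=[0,1]^2$. Divide each rectangle of generation $k-1$ into two equal columns and $k+1$ equal rows, and shrink every cell about its center by the factor $1-(k+1)^{-2}$. This gives the rectangles $R_\beta$ of generation $k$. The product of the shrinking factors is $1/2$. Hence
$$E=\bigcap_k\bigcup_{|\beta|=k}R_\beta$$
has area $1/4$. Its points correspond bijectively to the infinite words, and $E$ does not meet the boundary of any $R_\beta$.

The rectangles of generation $k$ have width between $2^{-k-1}$ and $2^{-k}$, and height at most $1/(k+1)!$. Along the right side of their parent they leave a free strip of width $\varrho_k\ge2^{-k-2}(k+1)^{-2}$.

Let $(p_\beta,q_\beta)$ be the upper right corner of $R_\beta$. Fix a smooth nondecreasing function $\Theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $\gamma_\emptyset\equiv1$ and
$$
\gamma_\beta(\xi)=\gamma_{\beta^-}(\xi)+(q_\beta-q_{\beta^-})\,\Theta\big((p_{\beta^-}-\xi)/\varrho_k\big).
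$$
By induction, $\gamma_\beta=q_\beta$ on $(-\infty,p_{\beta^-}-\varrho_k]\supset(-\infty,p_\beta]$, and $\gamma_\beta=\gamma_{\beta^-}$ on $[p_{\beta^-},\infty)$. Over $[p_\beta,p_{\beta^-}]$, the graph of $\gamma_\beta$ runs along the top line of a row of rectangles and then rises inside the free strip. Therefore

$$
(\xi,\gamma_\beta(\xi))\notin E\qquad\forall\xi\ge p_\beta.\tag{8.2}
$$

*Step* 2. *Coding by sequences.* Put $\chi_j(\tau)=\Theta(j(j+1)(1/j-|\tau|))$. This smooth function equals $1$ for $|\tau|\le1/(j+1)$ and vanishes for $|\tau|\ge1/j$. For a real sequence $\vartheta=(\vartheta_i)$, define
$$
X_\beta^j(\vartheta)=\prod_{i\le|\beta|}\chi_j\big(3[(2i+3)\vartheta_i-\beta_i]\big),
$$
$$
\Xi(\vartheta)=1+\sum_{\beta\ne\emptyset}X_\beta^{2|\beta|}(\vartheta)(p_\beta-p_{\beta^-}),\qquad 
\Upsilon(\xi,\vartheta)=1+\sum_{\beta\ne\emptyset}X_\beta^{2|\beta|-1}(\vartheta)(\gamma_\beta-\gamma_{\beta^-})(\xi).
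$$
The cutoffs of different words of the same length have disjoint supports. For $|\beta|=k$, we also have

$$
X_\beta^{2k}\ne0\ \Rightarrow\ X_\beta^{2k-1}=1,\qquad X_\beta^{2k-1}\ne0\ \Rightarrow\ X_{\beta^-}^{2k-2}=1\quad(k\ge2).\tag{8.3}
$$

For an infinite word $\beta$, put $\vartheta^\beta=(\beta_i/(2i+3))_i\in(0,1)^{\mathbb N}$.

LEMMA 8.1. *Let $r\ge0$. The point $\big(\Xi(\vartheta)+r,\ \Upsilon(\Xi(\vartheta)+r,\vartheta)\big)$ belongs to $E$ if and only if $r=0$ and $\vartheta=\vartheta^\beta$ for an infinite word $\beta$. It is then the point of $E$ coded by $\beta$, and every term of the two series is locally constant near $(\Xi(\vartheta^\beta),\vartheta^\beta)$.*

*Proof.* By (8.3), the words with $X_\beta^{2|\beta|-1}(\vartheta)\ne0$ are the initial segments of a single finite or infinite word. If there are none, the point is $(1+r,1)\notin E$.

Suppose that there is a last one, $\beta$, of length $k$. If $X_\beta^{2k}(\vartheta)=0$, then $\Xi=p_{\beta^-}$, and $\Upsilon(\cdot,\vartheta)=\gamma_{\beta^-}$ on $[p_{\beta^-},\infty)$. Otherwise $\Xi\ge p_\beta$ and $\Upsilon(\cdot,\vartheta)=\gamma_\beta$. In both cases the point lies outside $E$, by (8.2).

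Suppose now that the word $\beta$ is infinite, with initial segments $\beta^k$. The supports of the $\chi_j$ shrink to $\{0\}$, so $\vartheta=\vartheta^\beta$. Then $p_{\beta^k}$ decreases strictly to $\Xi$, and $\Upsilon(\cdot,\vartheta)=\lim\gamma_{\beta^k}$. For $r=0$ the point is $\lim(p_{\beta^k},q_{\beta^k})$, the point coded by $\beta$. For $r>0$ it lies on the graph of $\gamma_{\beta^k}$ over $[p_{\beta^k},\infty)$ for large $k$, and hence outside $E$.

Finally, each cutoff depends on finitely many coordinates and is constant near $\vartheta^\beta$, and $\gamma_{\beta^k}$ is constant near $\Xi<p_{\beta^k}$. □

*Step* 3. *The control problem.* Take $A=-\Delta$, $a_0=0$, $y_0=0$, $\mathcal K=[0,1]$, $f=u$, $Z=Q=\mathbb R$, and $G=0$. Choose disjoint intervals $I_{j,i}=(t'_{j,i},t''_{j,i})\subset(0,T)$, for $1\le j\le s$ and $i\ge1$, with lengths proportional to $i^{-2}$. Define
$$
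\vartheta_{j,i}(y)=\frac1{\sigma(\Gamma)|I_{j,i}|}\int_\Omega\big[y(x,t''_{j,i})-y(x,t'_{j,i})\big]dx,\qquad \vartheta_j(y)=(\vartheta_{j,i}(y))_i .
$$
These linear functionals on $C(\bar\Omega_T)$ have norm $O(i^2)$. Integrating the heat equation shows that $\vartheta_{j,i}(y_u)$ is the mean of $u$ over $\Gamma\times I_{j,i}$. These means can be prescribed independently in $[0,1]$.

Let $(\mathbf c^i)$ be a dense sequence in $\{e\in\mathcal C:|e|\le1\}$, and put $\mathbf c(y)=\sum_i2^{-i}\vartheta_{2,i}(y)\mathbf c^i$. Then $\mathbf c(y_u)\in\mathcal C$ for every control $u$. Define
$$
F_j(y)=\Xi(\vartheta_j(y))+\mathbf c_j(y)\quad(j\ne2),\qquad F_2(y)=\Upsilon(F_1(y),\vartheta_1(y)),\qquad J(u)=\vartheta_{1,1}(y_u).
$$
The cost corresponds to $L=0$ and $l=u\chi_{I_{1,1}}(t)/(\sigma(\Gamma)|I_{1,1}|)$.

We check that $F$ is smooth. For $|\beta|=k$ and $j'\le2k$, each of the $k$ factors of $X_\beta^{j'}(\vartheta_j(y))$ has an $m$th derivative in $y$ of size $O(k^{5m})$. Locally, at most one word of length $k$ contributes to each series. The terms of generation $k$ therefore have $m$th derivatives of size $O(k^{6m}2^{-k})$ in $\Xi$, and of size $O(k^{6m}2^{km}/k!)$ in $\Upsilon$. Both bounds are summable in $k$ for each $m$. Hence $F$ is of class $C^\infty$, and the series can be differentiated term by term.

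*Step* 4. *Failure of the qualified principle.* Let $E_1$ be the projection of $E$ on the first axis. The set $S=E\times E_1^{s-2}$ has positive measure. Fix $e\in S$, and let $\beta$ be the word coding $(e_1,e_2)$.

Choose a control $\bar u$ with $\vartheta_1(\bar y)=\vartheta^\beta$ and $\vartheta_2(\bar y)=0$. For $j\ge3$, let $\vartheta_j(\bar y)$ be the sequence associated with a point of $E$ whose abscissa is $e_j$. This control is feasible. By Lemma 8.1 and (8.1), $DF(\bar y)=\mathbf c$. The equation is linear, so $\zeta_v=\mathbf c(y_v-\bar y)=\mathbf c(y_v)$. It follows that $\mathcal C(\bar u)=\mathcal C$.

Let $u$ be any feasible control. Since $\mathbf c_1(y_u)\ge0$ by (8.1), Lemma 8.1 gives $\mathbf c_1(y_u)=0$ and $\vartheta_1(y_u)=\vartheta^\beta$. Thus $J(u)=\beta_1/5$ for all feasible controls, and each of them is a global solution.

Let $v$ vanish on $\Gamma\times I_{1,1}$ and agree with $u$ elsewhere. Among the functionals $\vartheta_{j,i}$, this change affects only $\vartheta_{1,1}$. Linearizing at $u$ and using Lemma 8.1, we find $\zeta_v=0$ and $z_v^0=-\beta_1/5<0$. Since $DG=0$, inequality (6.2) fails for every choice of multipliers. This proves Theorem 4.3. □

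*Remark* 8.2. In the same construction, keep only the constraint $F_1(y)=e$, with scalars $\mathbf c^i=1$, and take $J=0$. For every $e\in E_1$ there is then a solution with $\mathcal C(\bar u)=[0,\infty)$. It satisfies (3.2) and (3.3) with $\bar\alpha=0$ and $\bar\lambda=1$. So multipliers with $\bar\alpha=0$ can exist on a set of levels of positive measure even in case (i) of Theorem 4.1. That theorem therefore does not follow from an almost everywhere validity of the classical constraint qualification.
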